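\documentclass[final]{siamltex}

\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\zb}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}

\title{A short proof for the fast evaluation of exponential sums in the unit disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kunis and Melzer showed that a sum of $N$ powers with real exponents in $[1,N]$ can be
evaluated approximately at $N$ nodes of the complex unit disk in almost linear time.
We derive this result from one bound for the tail of the exponential series and the
ordinary fast Fourier transform.
For $0<\varepsilon\le\frac12$, the resulting algorithm, which differs from theirs, takes
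$\OO(N\log^2\frac1\varepsilon\log\frac N\varepsilon)$ operations.
In exact arithmetic, its error is at most $\varepsilon$ times the $\ell^1$-norm of the
coefficients.
\end{abstract}

\begin{keywords}
exponential sums, multipoint evaluation, fast Fourier transform, Taylor expansion.
\end{keywords}

\begin{AMS}
65T50, 30E10, 65Y20
\end{AMS}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
The fast Fourier transform (FFT) \cite{CoTu65} evaluates a polynomial at the roots of unity.
If a prescribed error is tolerated, almost linear costs are also possible for arbitrary nodes
on the unit circle \cite{DuRo93,AnDa96,ElSt98,KuMe12,RuTo18}, close to it \cite{An13}, and in
the interval $(0,1)$, where the problem is a discrete Laplace transform \cite{Ro88,St92}.
Kunis and Melzer \cite[Theorem~4.3]{KuMe17} treated the whole disk.
They evaluate a sum of $N$ powers with exponents in $[1,N]$ at $N$ nodes, up to $\varepsilon$
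times the $\ell^1$-norm of the coefficients, in
\begin{equation}\label{eq:KM}
 \OO\Big(N\log\frac1\varepsilon\,\log^2\frac N\varepsilon\Big)
 \qquad\text{or}\qquad
 \OO\Big(N\log N\,\log\frac1\varepsilon\,\log^3\frac N\varepsilon\Big)
\end{equation}
operations, depending on whether the nonequispaced FFT \cite{ElSt98} or the butterfly scheme
\cite{KuMe12} serves as a subroutine.
On top of the analysis of this subroutine, their proof needs derivative estimates for the
Laplace kernel, tensor product Chebyshev interpolation and its Lebesgue constant, a partition
of both variables with four regimes, and a calculus for Hadamard products of block matrices.

For integer exponents, Pan \cite{Pa17} passes to Cauchy matrices and applies the fast
multipole method.
Closest to our argument is the work of Moroz \cite{Mo21}, see also \cite[Sect.~3]{ImMo23}.
He covers the disk by rings of small disks that shrink geometrically towards the boundary,
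replaces the polynomial by a Taylor polynomial on each of them, and handles all disks of one
ring together by FFTs.
Using fast composition of power series and fast multipoint evaluation, he obtains, again for
integer exponents, a bit complexity that is almost linear in both the degree and the precision.

The contribution of this paper is a short and self-contained proof of the result of Kunis and
Melzer, including noninteger exponents.
We borrow the layout of the expansion points and the FFTs along rings from \cite{Mo21}.
The idea of rounding to a grid and correcting by a Taylor series goes back at least to Anderson
and Dahleh \cite{AnDa96}, see also \cite{RuTo18}.
The simplification comes from expanding in $\log z$ rather than in $z$.
The corrections for rounding the node and for rounding the exponent then form a single factor
$\e^u$, and the decay of the power at the grid point compensates for the remainder of the
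exponential series.
No interpolation theory, partition of the exponents, or nonequispaced FFT is needed, and the
operation count lies within both bounds \eqref{eq:KM}.
We take \cite[Theorem~4.3]{KuMe17} as a statement on the complexity of the evaluation problem:
its guarantees are proved here for a simpler algorithm, not for the particular procedure given
there.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:pre}
Let $N\in\N$ and $Z:=\{z\in\C:|z|\le1\}$.
For each node $z\in Z\setminus\{0\}$, we fix a polar form and define the powers with exponent
$\xi\in[1,N]$ by
\begin{equation}\label{eq:polar}
 z=\e^{-y+2\pi\ii x},\quad y\ge0,\quad |x|\le1,\qquad
 z^\xi:=\e^{\xi(-y+2\pi\ii x)}.
\end{equation}
This covers the principal branch as well as the choice $x\in[0,1)$.
We set $0^\xi:=0$ and $0^0:=1$.

An arithmetic operation, a comparison, a rounding to an integer, and an evaluation of the
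exponential function or the logarithm each count as one operation, and all precomputations are
counted.
As in \cite{KuMe17}, error estimates refer to exact arithmetic.
The only external result in the main proof is the FFT \cite{CoTu65}: for
$n\in\{1,2,4,\dots\}$ and $\zb v\in\C^n$, the sums
$\sum_{p=0}^{n-1}v_p\e^{2\pi\ii p\ell/n}$, $\ell=0,\dots,n-1$, can be computed in
$\OO(n\log 2n)$ operations.

The only approximation tool is the following bound, valid for all $u\in\C$ and $q\in\N$:
\begin{equation}\label{eq:tail}
 \bigg|\e^u-\sum_{p<q}\frac{u^p}{p!}\bigg|
 \le\sum_{p\ge q}2^{-p}\,\frac{(2|u|)^p}{p!}
 \le2^{-q}\,\e^{2|u|}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Taylor expansion of a single power}\label{sect:local}
We round the exponent to an integer and the node to a grid point
$\e^{(-9+2\pi\ii\ell)/n}$, where $n$ is a power of two.
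The constant $9$ is chosen such that the decay $\e^{-9\xi/n}$ at the grid point balances the
factor $\e^{2|u|}$ in \eqref{eq:tail}.

\begin{definition}\label{def:grid}
The \emph{level} of a node \eqref{eq:polar} is the unique number $n=2^m$, $m\in\Z$, with
\begin{equation}\label{eq:level}
 6<n\Big(y+\frac1N\Big)\le12.
\end{equation}
Let $\ell$ be the integer nearest to $nx$, with ties broken towards zero, and set
\begin{equation*}
 a:=9-ny+2\pi\ii(nx-\ell),\qquad b:=2\pi\ii\,\ell/n.
\end{equation*}
An exponent is split as $\xi=\nu+\delta$ with $\nu\in\Z$ and
$-\frac12\le\delta<\frac12$, and we set
\begin{equation*}
 c_{n,r,s}(\xi):=\e^{-9\xi/n}\,\frac{(\xi/n)^r}{r!}\,\frac{\delta^s}{s!},
 \qquad r,s\in\N_0.
\end{equation*}
\end{definition}

The numbers $n,\ell,a,b$ do not depend on the exponent.
If $n\ge1$, then $n$ is an integer and $|nx|\le n$, so $|\ell|\le n$.
If $n<1$, then $|nx|\le\frac12$, so $\ell=0$.
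In both cases $|b|\le2\pi$.

\begin{lemma}\label{lem:local}
Let $q\in\N$, $z\in Z\setminus\{0\}$, and $\xi\in[1,N]$.
With the notation of Definition~\ref{def:grid},
\begin{equation*}
 \bigg|z^\xi-\sum_{r+s<q}a^rb^s\,c_{n,r,s}(\xi)\,\e^{2\pi\ii\nu\ell/n}\bigg|\le2^{12-q}.
\end{equation*}
\end{lemma}

\begin{proof}
Adding the exponents on the right hand side verifies the identity
\begin{equation*}
 z^\xi=\e^{-9\xi/n}\,\e^{2\pi\ii\nu\ell/n}\,\e^{u},\qquad u:=a\,\frac\xi n+b\,\delta.
\end{equation*}
By the binomial theorem, replacing $\e^u$ by $\sum_{p<q}u^p/p!$ gives exactly the sum in the
assertion.
According to \eqref{eq:level} and $|nx-\ell|\le\frac12$, the number $a-n/N$ has its real part
in $[-3,3]$ and its imaginary part in $[-\pi,\pi]$.
Since $\sqrt{9+\pi^2}<\frac92$ and $\xi\le N$, we get
\begin{equation}\label{eq:a}
 |a|\,\frac\xi n\le\Big(\frac92+\frac nN\Big)\frac\xi n\le\frac{9\xi}{2n}+1.
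\end{equation}
Together with $|b\delta|\le\pi$, this gives $2|u|\le9\xi/n+2+2\pi$.
Hence \eqref{eq:tail} bounds the error by
$\e^{-9\xi/n}\,2^{-q}\,\e^{2|u|}\le2^{-q}\,\e^{2+2\pi}$, and $2+2\pi<8.3<12\log2$.
\qquad\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation of exponential sums in the unit disk}\label{sect:eval}
Given coefficients $\zb{\hat f}=(\hat f_k)\in\C^N$ and exponents
$\xi_k=\nu_k+\delta_k\in[1,N]$, consider
\begin{equation}\label{eq:f}
 f(z):=\sum_{k=1}^N\hat f_k\,z^{\xi_k},\qquad z\in Z.
\end{equation}
Ordinary polynomials correspond to $\xi_k=k$.
We put $\tilde f(z):=0$ for $|z|<\varepsilon$.
At all other nodes we insert the expansion of Lemma~\ref{lem:local} into \eqref{eq:f}, which
gives
\begin{equation}\label{eq:tildef}
 \tilde f(z):=\sum_{r+s<q}a^rb^s\,g_{n,r,s}(\ell),\qquad
 g_{n,r,s}(\ell):=\sum_{k=1}^N\hat f_k\,c_{n,r,s}(\xi_k)\,\e^{2\pi\ii\nu_k\ell/n}.
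\end{equation}
For $n<1$, only the value $g_{n,r,s}(0)$ is needed.
For $n\ge1$, the function $g_{n,r,s}$ is $n$-periodic on $\Z$, and collecting the integers
$\nu_k$ modulo $n$ turns it into a discrete Fourier transform,
\begin{equation}\label{eq:dft}
 g_{n,r,s}(\ell)=\sum_{p=0}^{n-1}v_p\,\e^{2\pi\ii p\ell/n},\qquad
 v_p:=\sum_{k:\ \nu_k\equiv p\ (\mathrm{mod}\ n)}\hat f_k\,c_{n,r,s}(\xi_k).
\end{equation}
Algorithm~\ref{alg:eval} evaluates these formulas.

\begin{theorem}\label{thm:main}
Let $N\in\N$, $\varepsilon\in(0,\frac12]$, $\zb{\hat f}\in\C^N$, $\xi_k\in[1,N]$, and
$z_j\in Z$, $j,k=1,\dots,N$, and set $\zb f:=(f(z_j))_{j=1,\dots,N}$.
Then Algorithm~\ref{alg:eval} computes a vector $\zb{\tilde f}\in\C^N$ with
$\|\zb f-\zb{\tilde f}\|_\infty\le\varepsilon\|\zb{\hat f}\|_1$ in
\begin{equation*}
 \OO\Big(N\log^2\frac1\varepsilon\,\log\frac N\varepsilon\Big)
\end{equation*}
operations, where the implied constant is absolute.
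\end{theorem}

\begin{proof}
If $|z_j|<\varepsilon$, then $\xi_k\ge1$ yields $|f(z_j)|\le\varepsilon\|\zb{\hat f}\|_1$.
At any other node, Lemma~\ref{lem:local} with $q=12+\lceil\log_2\frac1\varepsilon\rceil$ shows
that each power $z_j^{\xi_k}$ is changed by at most $\varepsilon$.
This proves the error estimate.

Nodes with $|z_j|\ge\varepsilon$ satisfy
$\frac1N\le y+\frac1N\le\log\frac1\varepsilon+1\le\frac1\varepsilon$.
By \eqref{eq:level}, their levels are powers of two in $(6\varepsilon,12N]$.
So there are $M=\OO(\log\frac N\varepsilon)$ distinct levels, and their sum is at most $24N$.
Fix a level $n$ and one of the at most $q^2$ pairs $(r,s)$.
Each weight $c_{n,r,s}(\xi_k)$ is obtained in $\OO(1)$ operations, directly if $r=s=0$ and
otherwise from the weight for $(r-1,s)$ or $(r,s-1)$.
Thus the single sum for $n<1$, or the vector $\zb v$ for $n\ge1$, costs $\OO(N)$ operations,
and the FFT of $\zb v$ costs $\OO(n\log2N)$.
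Finally, each node takes $\OO(q^2)$ operations in \eqref{eq:tildef}.
The total is $\OO(q^2(MN+N\log2N))$, which is the asserted bound because
$q=\OO(\log\frac1\varepsilon)$.
\qquad\end{proof}

\begin{algorithm}[ht]
 \caption{Evaluation of exponential sums in the unit disk}\label{alg:eval}
 \begin{algorithmic}
  \Require $\varepsilon\in(0,\frac12]$, $N\in\N$, $\zb{\hat f}\in\C^N$,
           $\xi_k\in[1,N]$ and $z_j\in Z$ for $j,k=1,\dots,N$
  \Ensure $\zb{\tilde f}\in\C^N$ with $\tilde f_j\approx f(z_j)$
  \vspace{1ex}\hrule\vspace{1ex}
  \State $q=12+\lceil\log_2\frac1\varepsilon\rceil$, \quad $\zb{\tilde f}=\zb0$
  \State compute $n_j,\ell_j,a_j,b_j$ for all nodes with $|z_j|\ge\varepsilon$
         \Comment{Definition~\ref{def:grid}}
  \For{each occurring level $n$ and all $r,s\in\N_0$ with $r+s<q$}
   \If{$n\ge1$}
    \State compute $g_{n,r,s}(0),\dots,g_{n,r,s}(n-1)$ by \eqref{eq:dft}
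           \Comment{one FFT of length $n$}
   \Else
    \State $g_{n,r,s}(0)=\sum_{k=1}^N\hat f_k\,c_{n,r,s}(\xi_k)$
   \EndIf
  \EndFor
  \For{each $j$ with $|z_j|\ge\varepsilon$}
   \State $\tilde f_j=\sum_{r+s<q}a_j^r\,b_j^s\,g_{n_j,r,s}(\ell_j)$
          \Comment{index $\ell_j$ modulo $n_j$ if $n_j\ge1$}
  \EndFor
 \end{algorithmic}
\end{algorithm}

Since $\log\frac1\varepsilon\le\log\frac N\varepsilon$, Theorem~\ref{thm:main} implies both
bounds \eqref{eq:KM} for $N\ge2$ and $\varepsilon\le\frac12$, and larger tolerances are served
by $\varepsilon=\frac12$.
This completes the proof of the result of Kunis and Melzer.
For fixed accuracy, the costs are $\OO(N\log N)$ instead of $\OO(N\log^2N)$.

The method in \cite{KuMe17} has the additional feature that any nonequispaced Fourier transform
can be plugged in.
Although Theorem~\ref{thm:main} does not need it, this feature is recovered by leaving $x$ and
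$\xi$ unrounded.

\begin{proposition}\label{prop:blackbox}
In the setting of Theorem~\ref{thm:main}, let $x_j$ be given by \eqref{eq:polar}, with $x_j:=0$
if $z_j=0$.
Suppose that a routine computes, for every $\zb w\in\C^N$, the sums
$\sum_kw_k\e^{2\pi\ii\xi_kx_j}$, $j=1,\dots,N$, with errors at most
$\frac\varepsilon3\|\zb w\|_1$ in $T\ge N$ operations.
Then, with this routine in place of the FFT, the error estimate of Theorem~\ref{thm:main} is
attained in $\OO(T\log\frac1\varepsilon\log\frac N\varepsilon)$ operations.
\end{proposition}

\begin{proof}
Keep $q$, the $M$ levels, and the value zero for $|z|<\varepsilon$.
At the other nodes, set $\alpha:=\operatorname{Re}a=9-ny$, so that
$z^\xi=\e^{-9\xi/n}\,\e^{2\pi\ii\xi x}\,\e^{\alpha\xi/n}$.
By \eqref{eq:tail} and \eqref{eq:a}, the sum
\begin{equation*}
 \sum_{r<q}\alpha^r\sum_{k=1}^N\hat f_k\,c_{n,r,0}(\xi_k)\,\e^{2\pi\ii\xi_kx}
\end{equation*}
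differs from $f(z)$ by at most
$2^{-q}\e^2\|\zb{\hat f}\|_1\le\frac{\varepsilon}{100}\|\zb{\hat f}\|_1$.
The inner sums require one call of the routine for each of the $Mq$ pairs $(n,r)$, and all
other work is $\OO(MqN)$.
Again by \eqref{eq:a}, the errors of these calls contribute at most
\begin{equation*}
 \frac\varepsilon3\sum_{k=1}^N|\hat f_k|\,\e^{-9\xi_k/n}\,\e^{|\alpha|\xi_k/n}
 \le\frac{\e}{3}\,\varepsilon\,\|\zb{\hat f}\|_1.
\end{equation*}
The assertion follows from $\frac{\e}{3}+\frac1{100}<1$.
\qquad\end{proof}

Inserting the costs used in \cite{KuMe17}, namely $T=\OO(N\log\frac N\varepsilon)$ for
\cite{ElSt98} and $T=\OO(N\log N\log^2\frac N\varepsilon)$ for \cite{KuMe12}, gives exactly the
two expressions \eqref{eq:KM}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}\label{sect:sum}
Rounding the node to a dyadic polar grid and the exponent to an integer leaves one exponential
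factor, whose Taylor series can be truncated at order $\OO(\log\frac1\varepsilon)$, uniformly
for nonzero nodes in the unit disk and exponents in $[1,N]$.
The coefficients of the resulting expansions are ordinary discrete Fourier transforms.
These two facts give the accuracy and the operation counts of \cite[Theorem~4.3]{KuMe17}.
The constants were chosen to keep the proof short, and we make no claim on rounding errors or
on running times in practice.

\end{document}
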